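# Large Deviations for the Ancestral Lines of Interacting Particle Systems over Long Times. Applications to Non Linear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter approximates the conditional law of the signal path by the ancestral lines of its $N$ particles. We prove large deviation principles for these lines when the horizon $n$ grows with $N$, faster than $\log N$. We assume a two-sided Doeblin condition on the signal, bounded likelihood ratios and stationary ergodic observations. For the empirical measure of the partial sum paths of a bounded function, the speed is $n+N/n$. When $n$ is of order $\sqrt N$, the rate function adds the length of a tree to the energy of a curve on a sphere. For time averages it reduces to a minimum over two real parameters. It follows that, outside degenerate cases, the largest probability of a given error over all horizons is exponentially small in $\sqrt N$, and no smaller. When $n\gg\sqrt N$, the particle estimate of a time average has the same large deviations as one exact sample path. The results cover systems with branchings, whose whole effect is to change one constant.

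**Keywords:** Large deviations, Interacting particle systems, Genealogical trees, Filtering, Smoothing.

**A.M.S. codes:** 60F10, 60G35, 60K35, 65C35.

## 1 Introduction

### 1.1 Background and motivations

Non linear filtering is concerned with the law of a Markov signal $X$ given noisy observations $Y$. Particle filters approximate this law by a population which undergoes selection and mutation. If each particle remembers its ancestors, the same population approximates the conditional law of the path $(X_0,\dots,X_n)$ [9]. This is the simplest way to compute conditional expectations of time averages, which are needed for the score and for the EM algorithm. It uses no transition densities.

Del Moral and Guionnet [6] proved large deviation principles (LDP) for particle filters at a fixed horizon $n$, with speed $N$. They used the rate functions to compare the basic algorithm with a version that includes branchings, and they left the long time behavior open. The LDP in the strong topology [4] and the moderate deviations of [11] also concern a fixed horizon.

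For long horizons, the current positions and the ancestral lines behave very differently. Under mixing conditions the positions approximate the filter uniformly in time [7, 8]. The lines coalesce, on a time scale of order $N$ [14, 15]. The closest earlier estimate for them is due to Del Moral, Hu and Wu [8]. It bounds the probability of a fixed error on a bounded path functional by $e^{-N/(Cn)}$ when $n/N$ is small, and gives no information when $n/N$ is large. Time averages look better behaved, since their asymptotic variance is of order $1/N$ whatever the horizon (see [16] and the discussion in [12]). For the backward smoother, which does use transition densities, Dubarry and Le Corff [12] indeed obtain a bound $Ce^{-N/C}$ uniformly in $n$.

We determine the exact exponential rates for the ancestral lines when $n$ and $N$ grow together. They come from a mechanism which does not exist at a fixed horizon. A few lines follow atypical paths, at a cost of order $n$. Their descendants then invade the population by chance, at a cost of order $N/n$. The two costs balance when $n$ is of order $\sqrt N$, long before the lines typically coalesce.

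Some of our tools are borrowed. Running the exact filter from the current population is a standard device [7, 8]. Spherical geometry is known to govern large deviations of Fleming–Viot processes [5, 17]. Our change of measure along a tree adapts the many-to-few lemma [13] and the conditional particle filter [1].

### 1.2 Description of the model; Statement of the results

The signal is a Markov chain on a Polish space $E$, with initial law $\eta_0$ and transition kernel $K$. The likelihood of an observation $y$ in the state $x$ is a measurable function $g(y,x)>0$. We assume throughout that, for some $m\ge1$ and $M<\infty$:

**(H1)** : $K^m(x,\cdot)\le M\,K^m(x',\cdot)$ for all $x,x'$.

**(H2)** : $g(y,x)\le M\,g(y,x')$ for all $y,x,x'$.

**(H3)** : The observations form a stationary ergodic sequence.

The observations need not come from the model. **All results hold for almost every observation record $(y_k)$**, which is then kept fixed. Put $g_k=g(y_k,\cdot)$. The conditional law of the path is

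$$\mathbb Q_n(F)=\frac{E\big(F(X_0,\dots,X_n)\prod_{k<n}g_k(X_k)\big)}{E\big(\prod_{k<n}g_k(X_k)\big)}.$$

Its last marginal is the predictor $\eta_n$. The filter $\pi_n$ is proportional to $g_n\eta_n$.

The particle system consists of $N$ *broods* of $b$ particles, where $b\ge1$ is fixed. At time $0$ the $Nb$ particles are independent with law $\eta_0$. At time $k+1$ each brood independently chooses a parent among the $Nb$ particles of time $k$, with probabilities proportional to $g_k$. Its $b$ members are then drawn independently from $K(\text{parent},\cdot)$. For $b=1$ this is the usual particle filter. In general it is the branching system of [6, Section 3.5], with $N_1=N$ and $N_2=b$. We denote by $\eta^N_k$ the empirical measure of the $Nb$ *ancestral lines* at time $k$.

Fix a bounded measurable function $f(y,x)$ with values in $\mathbb R^d$, and set $S_k=\sum_{l<k}f(y_l,X_l)$. Let $h_k$ be the density of $X_k$ under $\mathbb Q_n$ with respect to $\eta_k$; it depends on $n$. Put

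$$\kappa_k=\frac1b\,\eta_k(h_k^2)+\Big(1-\frac1b\Big)\pi_{k-1}\big((Kh_k)^2\big). \tag{1}$$

We will see that the limits

$$\kappa=\lim_n\frac1n\sum_{k=1}^n\kappa_k,\qquad \Lambda(\theta)=\lim_n\frac1n\log\mathbb Q_n(e^{\theta\cdot S_n})$$

exist and are non random, and that $\Lambda$ is differentiable. We subtract a constant from $f$ so that $\nabla\Lambda(0)=0$. Let $I$ be the Legendre transform of $\Lambda$ and $D$ the closure of $\{I<\infty\}$. Then $I$ vanishes only at $0$.

Let $\mathcal A$ be the compact space of $\|f\|_\infty$-Lipschitz paths $a:[0,1]\to\mathbb R^d$ with $a(0)=0$. Let $\mathcal A_D$ consist of those with $\dot a\in D$ almost everywhere. To each line we associate the polygonal path $a^n$ with $a^n(k/n)=S_k/n$. Our main object is the image

$$\nu^N_n\in\mathbf M_1(\mathcal A)$$

of $\eta_n^N$ under this map. The space $\mathbf M_1(\mathcal A)$ of probability measures has the weak topology. Two functionals describe the deviations of $\nu_n^N$.

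**The length.** For distinct paths $a_1,\dots,a_r$, let $\beta_1=0$ and let $\beta_j$ be the largest $t$ such that $a_j$ agrees on $[0,t]$ with one of $a_1,\dots,a_{j-1}$. Set

$$L(a_1,\dots,a_r)=\sum_{j=1}^r\int_{\beta_j}^1I(\dot a_j(t))\,dt .$$

This is the integral of $I(\dot a)$ over the tree formed by the paths, each branch being counted once. Let $L(\nu)$ be its supremum over finite families in the support of $\nu$.

**The energy.** Take masses $w_1,\dots,w_r>0$ with $\sum w_j<1$ and times $s_1,\dots,s_r\in[0,1)$. Set

$$e(w,s)=\inf\int_0^1|\dot u(t)|^2\,dt .$$

The infimum is over absolutely continuous curves $u=(u_0,\dots,u_r)$ in the non negative part of the unit sphere such that, for $j\ge1$,

$$u_j=0\ \text{ on }[0,s_j],\qquad u_j(1)^2=w_j .$$

One should think of $u_j^2$ as the frequency of a family founded at time $s_j$. Let $\sigma(a)$ be the first time after which $a$ is constant. Call $(w,s)$ *admissible* for $\nu$ if there are disjoint Borel sets $A_j\subset\{\sigma>s_j\}$ with $\nu(A_j)>w_j$. Let $\mathcal E(\nu)$ be the supremum of $e(w,s)$ over admissible pairs, with $\sup\emptyset=0$.

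**Theorem 1.1** *Assume (H1)–(H3). Let $N\to\infty$ with $n/\log N\to\infty$ and $n/\sqrt N\to c\in[0,\infty]$. Then $\nu^N_n$ satisfies a LDP with the following speed and good rate function.*

1. *If $0<c<\infty$, the speed is $\sqrt N$ and the rate function is*
$$c\,L(\nu)+\frac{2}{\kappa c}\,\mathcal E(\nu).$$
2. *If $c=\infty$, the speed is $n$ and the rate function is $L(\nu)$.*
3. *If $c=0$, the speed is $N/n$. The rate function is $2\mathcal E(\nu)/\kappa$ if $\nu(\mathcal A_D)=1$, and $+\infty$ otherwise.*

For time averages the variational problem can be solved. The error of the algorithm is

$$\mathcal R^N_n=\eta^N_n(S_n/n)-\mathbb Q_n(S_n/n).$$

In the next two statements the infima are over $0<w\le1$ and $0<s<1$.

**Theorem 1.2** *Under the assumptions of Theorem 1.1, $\mathcal R_n^N$ satisfies a LDP with the same speed. For $0<c<\infty$ the rate function is*

$$J_c(x)=\inf_{w,s}\Big\{c\,s\,I\Big(\frac{x}{ws}\Big)+\frac{2\arcsin^2\sqrt w}{\kappa\,c\,(1-s)}\Big\}. \tag{2}$$

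*In the two other cases it is*

$$J_\infty(x)=I(x),\qquad J_0(x)=\inf\Big\{\frac{2\arcsin^2\sqrt w}{\kappa(1-s)}:\ \frac x{ws}\in D\Big\}.$$

In (2), one line drifts at a constant slope until time $sn$, and its descendants then take a fraction $w$ of the population. The function $J_\infty=I$ is the rate function of $S_n/n$ for a *single* path drawn from $\mathbb Q_n$. Thus additional particles do not improve the error exponent as long as $N\ll n^2$.

The last theorem involves all horizons, without restriction. Put

$$\Gamma(x)=\inf_{0<c<\infty}J_c(x)=\sqrt{\frac8\kappa}\ \inf_{w,s}\ \arcsin\sqrt w\ \sqrt{\frac{s}{1-s}\,I\Big(\frac x{ws}\Big)} .$$

**Theorem 1.3** *Assume (H1)–(H3). For every closed set $F$ and every open set $O$ in $\mathbb R^d$,*

$$\limsup_{N\to\infty}\frac1{\sqrt N}\log\sup_{n\ge1}P(\mathcal R_n^N\in F)\le-\inf_F\Gamma,\qquad
\liminf_{N\to\infty}\frac1{\sqrt N}\log\sup_{n\ge1}P(\mathcal R_n^N\in O)\ge-\inf_O\Gamma .$$

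*In particular, let $\epsilon>0$ and suppose that $I(x)<\infty$ for some $|x|>\epsilon$. Then there is $C<\infty$ such that, for large $N$,*

$$e^{-C\sqrt N}\le\sup_{n\ge1}P(|\mathcal R^N_n|>\epsilon)\le e^{-\sqrt N/C}.$$

Section 2 proves Theorem 1.1. Subsection 2.1 treats one conditional path, subsection 2.2 finds the cost of changing the frequencies of families, and subsection 2.3 combines the two. Section 3 proves Theorems 1.2 and 1.3, computes the gain due to branchings and gives examples.

## 2 LDP for the Ancestral Lines

The letter $C$ denotes constants which may depend on the model and on the objects fixed in a proof, but not on $N$, $n$ or the current time. We write $x\asymp x'$ for $x/C\le x'\le Cx$. Dividing $g(y,x)$ by $g(y,x_0)$ for a fixed $x_0$, we may assume that $\log g$ is bounded.

### 2.1 LDP for a Single Conditional Path

Let $G_{k,l}(x)=E\big(\prod_{k\le i<l}g_i(X_i)\mid X_k=x\big)$ and $B=M^{m+1}$. By (H1) and (H2), $G_{k,l}(x)\le B\,G_{k,l}(x')$. Since $h_k=G_{k,n}/\eta_k(G_{k,n})$, we have

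$$\sup h_k\le B\inf h_k,\qquad \eta_k(h_k)=1,\qquad h_k=\bar g_k\,Kh_{k+1},\qquad h_n=1, \tag{3}$$

where $\bar g_k=g_k/\eta_k(g_k)$. In particular $1\le\kappa_k\le B$.

Under $\mathbb Q_n$ the path is a Markov chain with initial law $h_0\eta_0$ and transitions $K(x,dz)h_{k+1}(z)/Kh_{k+1}(x)$. We call it the *conditional chain*. Its $m$-step transitions from two starting points are within a factor $B^2$ of each other. Hence, for some $\rho<1$ and all $x$,

$$\begin{aligned}
&B^{-2}\,\mathbb Q_n(A)\le\mathbb Q_n(A\mid X_k=x)\le B^2\,\mathbb Q_n(A)&&\text{if $A$ depends on }X_{k+m},\dots,X_n,\\
&|\mathbb Q_n(A\mid X_k=x)-\mathbb Q_n(A)|\le C\rho^l&&\text{if $A$ depends on }X_{k+l},\dots,X_n.
\end{aligned}\tag{4}$$

**Lemma 2.1**

1. *There is a constant $\kappa$ such that $n^{-1}\sum_{k\le tn}\kappa_k\to t\kappa$, uniformly in $t\in[0,1]$. The limit $\Lambda$ exists, is non random and is differentiable.*
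2. *Let $t\in[0,1)$. Under $\mathbb Q_n$, the increments $(a^n(t')-a^n(t))_{t'\ge t}$ satisfy a LDP with speed $n$ and rate function $\int_t^1I(\dot a)$. The same holds given $X_k=x$, uniformly in $x$ and $k\le tn$.*
3. *Let $\delta>0$. For large $n$ and every $N$, the paths of all ancestral lines are almost surely within $\delta$ of $\mathcal A_D$.*

**Proof:**

*1.* Write $h_{k,n}$ to show the horizon, and let $l<k\le n-l$. The ratio $h_{k,n}(x)/h_{k,k+l}(x)$ is the mean of $h_{k+l,n}(X_{k+l})$ under $\mathbb Q_{k+l}(\cdot\mid X_k=x)$. By (4) it equals $1+O(\rho^l)$. Again by (4), $\eta_{k-1}$ is within $O(\rho^l)$ in total variation of the predictor restarted from $x_0$ at time $k-l$. So $\kappa_k$ is within $O(\rho^l)$ of a fixed bounded function of $(y_{k-l},\dots,y_{k+l})$. Birkhoff's theorem gives the first claim.

Let $G^\theta$ be defined like $G$, with $ge^{\theta\cdot f}$ in place of $g$. This function also satisfies (H2). The sequence $\log\sup G^\theta_{0,n}$ is subadditive along the shift of the observations. By Kingman's theorem, $n^{-1}\log\eta_0(G^\theta_{0,n})$ converges to a constant for rational $\theta$, and hence for all $\theta$ by equicontinuity. This gives the existence of $\Lambda$.

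The Hessian of $n^{-1}\log\mathbb Q_n(e^{\theta\cdot S_n})$ is $n^{-1}$ times the covariance of $S_n$ in the tilted model. By (4) for that model, it is bounded uniformly in $n$ and locally uniformly in $\theta$. So $\Lambda$ is differentiable.

*2.* Take $0=t_0<\dots<t_q=1$ and $k_i=\lfloor t_in\rfloor$. For every $x$ we have $G^\theta_{k,l}(x)\asymp\eta_0(G^\theta_{0,l})/\eta_0(G^\theta_{0,k})$. The Markov property therefore gives

$$\frac1n\log\mathbb Q_n\Big(\exp\sum_i\theta_i\cdot(S_{k_i}-S_{k_{i-1}})\Big)\longrightarrow\sum_i(t_i-t_{i-1})\Lambda(\theta_i).$$

The Gärtner–Ellis and Dawson–Gärtner theorems [10, Theorems 2.3.6 and 4.6.1] yield a LDP for $a^n$ in the topology of pointwise convergence. On $\mathcal A$ this is the uniform topology. The rate function is

$$\sup_{(t_i)}\ \sum_i(t_i-t_{i-1})\,I\Big(\frac{a(t_i)-a(t_{i-1})}{t_i-t_{i-1}}\Big)=\int_0^1I(\dot a),$$

by Jensen's inequality and Fatou's lemma. Contraction gives the claim for the increments. The conditional version follows from (4), since $m$ steps move the path by $O(1/n)$.

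*3.* The law of an ancestral line is absolutely continuous with respect to that of the signal. Let $H(v)=\sup_{x\in D}v\cdot x$. The set $\mathcal A_D$ is defined by the inequalities $v\cdot(a(t)-a(s))\le(t-s)H(v)$, for rational $v$ and $s<t$. Put $\Sigma=v\cdot(S_{\lfloor tn\rfloor}-S_{\lfloor sn\rfloor})$. By compactness it suffices to prove that $\operatorname{ess\,sup}\Sigma\le n(t-s)H(v)+o(n)$ under the law of the signal.

Fix integers $l,q\ge1$. Start the signal from $K^m(x_0,\cdot)$ and set

$$T_k=\sum_{i<l}v\cdot f(y_{k+i},X_i),\qquad \alpha_k=\operatorname{ess\,sup}T_k,\qquad\gamma_k=q^{-1}\log Ee^{qT_k}\le\alpha_k .$$

Cut the time interval into blocks of length $l$, each preceded by a gap of length $m$. Let $\sum'$ run over the starting times of the blocks. We use (H1) on each gap, and the fact that $\mathbb Q_n$ has density at least $M^{-n}$. With $C$ independent of $l$ and $q$, this gives

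$$\operatorname{ess\,sup}\Sigma\le{\sum}'\alpha_k+\frac{Cn}l+o(n),\qquad {\sum}'\gamma_k\le\frac1q\log\mathbb Q_n(e^{q\Sigma})+\frac{Cn}l+\frac{Cn}q+o(n).$$

Now $\Lambda(qv)\le qH(v)$ by Legendre duality. Also $\sum'(\alpha_k-\gamma_k)\le\sum_{k\le n}(\alpha_k-\gamma_k)$. After division by $n$, the last sum converges to the mean of $\alpha_0-\gamma_0$, which vanishes as $q\to\infty$. Let $n$, $q$ and $l$ tend to infinity in this order. ∎

### 2.2 Large Deviation Bounds for the Frequencies of Families

We will prescribe a few lines in the system, so we need estimates which tolerate this. Give each line a *label*, which is initially $0$ and is inherited.

An *$r$-perturbed system* evolves as follows. At each time, $N$ broods are drawn from the current population by the usual rule. Then at most $r$ of them are overwritten by arbitrary labelled lines. Let $\mathcal F_k$ be the history up to the end of step $k$. **For fixed $r$, all estimates in this subsection are uniform over $r$-perturbed systems.**

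Let $\zeta_k^1,\dots,\zeta^N_k$ be the empirical measures of the broods before overwriting. Let $\mu_k$ be their conditional mean given $\mathcal F_{k-1}$, and put $\bar h_k=h_k/\mu_k(h_k)$. This function takes values in $[1/B,B]$.

For a bounded function $F$ of a labelled line up to time $n$, let $F_k$ be its mean when the line is given up to time $k$ and continued by the conditional chain. Define

$$p_k(F)=\frac{\eta_k^N(h_kF_k)}{\eta^N_k(h_k)},\qquad p_{-1}=\mathbb Q_n .$$

Each $p_k$ is a probability measure on complete lines, and $p_n=\eta^N_n$. By (3), $\mu_k(\bar h_kF_k)=p_{k-1}(F)$. Therefore, for $\|F\|_\infty\le1$,

$$p_k(F)-p_{k-1}(F)=\frac{U_k(F)}{W_k}+O(1/N), \tag{5}$$

where

$$U_k(F)=\frac1N\sum_i\zeta_k^i\big(\bar h_k\,(F_k-p_{k-1}(F))\big),\qquad W_k=\frac1N\sum_i\zeta^i_k(\bar h_k).$$

The term $O(1/N)$ accounts for the overwriting. Given $\mathcal F_{k-1}$, both $U_k(F)$ and $W_k-1$ are averages of $N$ independent, bounded, centered variables. Hoeffding's inequality gives

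$$P\big(|p_k(F)-p_{k-1}(F)|>\epsilon\big)\le Ce^{-N\epsilon^2/C}. \tag{6}$$

Set $Z_k=\prod_{l<k}\eta^N_l(\bar g_l)$ and $\Omega_\delta=\{\max_{k\le n}|\log Z_k|\le\delta n\}$. By (H2), $\Omega_\delta$ is certain when $\delta\ge\log M$.

**Lemma 2.2** *For every $\delta>0$, $\ n^{-1}\log P(\Omega_\delta^c)\to-\infty$ as $n,N\to\infty$.*

**Proof:** By (3), $Z_k\,\eta^N_k(h_k)=\prod_{l\le k}\eta_l^N(\bar h_l)$. Each factor lies in $[1/B,B]$ and equals $W_l+O(1/N)$. By Taylor's formula, its conditional moments of order $\pm q$ are at most $1+C_q/N$. Hence

$$P(\Omega^c_\delta)\le2(n+1)B^q\exp\big(-q\delta n+C_q(n+1)/N\big)$$

for every $q>0$. ∎

The next lemma shows that, on average over time, all functionals fluctuate at the same rate $\kappa_k$. Put

$$V_k(F)=E\big(\zeta^1_k(\bar h_kF_k)^2\mid\mathcal F_{k-1}\big).$$

**Lemma 2.3** *For every $\delta>0$ there is $C$ such that the following holds. If $\|F\|_\infty\le1$ and $k$ runs over an interval of $\ell\ge C$ integers in $[1,n]$, then*

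$$P\Big(\sum_k\big|V_k(F)-\kappa_k\,p_{k-1}(F_k^2)\big|>\delta\ell\Big)\le C\ell\,e^{-N/C}.$$

**Proof:** Expand the square over the members of a brood. We have $K(h_kF_k)=F_{k-1}Kh_k$ and $p_{k-1}(1/h_k(X_k))=1/\mu_k(h_k)$. This gives

$$V_k(F)=p_{k-1}\big(1/h_k(X_k)\big)\ p_{k-1}(\Psi_k),\qquad \Psi_k=\frac1b\,h_k(X_k)F_k^2+\Big(1-\frac1b\Big)Kh_k(X_{k-1})F^2_{k-1}.$$

Fix a lag $l\ge2$ and $\epsilon>0$. Discard the first $l$ values of $k$, which contribute at most $Cl$. By (6), outside an event of the stated probability, $p_{k-1}$ and $p_k$ differ from $p_{k-l}$ by at most $\epsilon$ on each of $1/h_k(X_k)$, $\Psi_k$ and $F_k^2$, for all remaining $k$.

Under $p_{k-l}$ the line follows the conditional chain after time $k-l$. In particular $(F_i)_{i\ge k-l}$ is a martingale. Set

$$d_k=p_{k-l}\big((F_k-F_{k-l})^2\big)=p_{k-l}(F_k^2)-p_{k-l}(F_{k-l}^2).$$

Replacing $F_k$ and $F_{k-1}$ by $F_{k-l}$ changes $p_{k-l}(\Psi_k)$ by at most $C\sqrt{d_k}$. Under $\mathbb Q_n$, the mean of $1/h_k(X_k)$ is $1$, and the mean of $b^{-1}h_k(X_k)+(1-b^{-1})Kh_k(X_{k-1})$ is $\kappa_k$. So (4) gives, with $C$ independent of $l$ and $\epsilon$,

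$$\big|V_k(F)-\kappa_kp_{k-1}(F_k^2)\big|\le C\big(\epsilon+\rho^l+\sqrt{d_k}\big).$$

Finally $d_k\le p_k(F_k^2)-p_{k-l}(F^2_{k-l})+\epsilon$. This telescopes to $\sum d_k\le l+\epsilon\ell$, whence $\sum\sqrt{d_k}\le\sqrt{\ell(l+\epsilon\ell)}$. Choose $l$ large, $\epsilon$ small and then $\ell$ large. ∎

For probability vectors $z,z'$, let $\angle(z,z')=\arccos\sum_j\sqrt{z(j)z'(j)}$. This is the spherical distance between $\sqrt z$ and $\sqrt{z'}$.

**Proposition 2.4** *Let $n\to\infty$ and $n/N\to0$. Take a partition $(\mathcal C_j)$ of the lines into a fixed number of sets, which may depend on $n$ and $N$. Write $\mathbf p_k=(p_k(\mathcal C_j))_j$. Fix $0=t_0<\dots<t_q=1$, and put $k_0=-1$ and $k_i=\lfloor t_in\rfloor$ for $i\ge1$. Then, for every closed set $\mathcal Z$,*

$$\limsup\frac nN\log P\big((\mathbf p_{k_0},\dots,\mathbf p_{k_q})\in\mathcal Z\big)\le-\frac2\kappa\,\inf_{z\in\mathcal Z}\ \sum_{i=1}^q\frac{\angle(z_{i-1},z_i)^2}{t_i-t_{i-1}} .$$

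**Proof:** By compactness it is enough to treat small neighborhoods of one point $z$. Put $\alpha_i=\angle(z_{i-1},z_i)$. For a probability vector $p$ and $\epsilon>0$, let $v(p)$ be the unit vector proportional to $(\sqrt{p(j)+\epsilon})_j$. Define

$$\chi_i(p)=\arccos\big((1-\epsilon)\sqrt{z_{i-1}}\cdot v(p)\big).$$

This function is smooth on the simplex, and $\chi_i(z_i)-\chi_i(z_{i-1})\to\alpha_i$ as $\epsilon\to0$. Write $\gamma=\sqrt{z_{i-1}}\cdot v$. Since a variance is at most the mean square distance to any constant, differentiation gives

$$\operatorname{Var}_{j\sim p}\big(\partial_j\chi_i(p)\big)\le\frac{(1-\epsilon)^2}{4\,(1-(1-\epsilon)^2\gamma^2)}\sum_j\Big(\sqrt{z_{i-1}(j)}-\gamma v_j\Big)^2\le\frac14 . \tag{7}$$

For $k_{i-1}<k\le k_i$, let $F^{(k)}$ be the function $\sum_j\partial_j\chi_i(\mathbf p_{k-1})1_{\mathcal C_j}$, centered under $p_{k-1}$. By (5) and Taylor's formula,

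$$\chi_i(\mathbf p_k)-\chi_i(\mathbf p_{k-1})\le U_k(F^{(k)})+R_k,\qquad R_k=C\Big(\sum_jU_k(1_{\mathcal C_j})^2+(W_k-1)^2+\frac1N\Big).$$

For $0\le\lambda\le N$ and a suitable constant $C'$, the standard bounds for averages of bounded variables give

$$E\big(e^{\lambda U_k(F^{(k)})}\mid\mathcal F_{k-1}\big)\le\exp\Big(\frac{\lambda^2V_k(F^{(k)})}{2N}+\frac{C\lambda^3}{N^2}\Big),\qquad E\big(e^{NR_k/C'}\mid\mathcal F_{k-1}\big)\le C .$$

Take $\lambda_i=\theta_iN/n$ with $\theta_i=4\alpha_i/(\kappa(t_i-t_{i-1}))$. Hölder's inequality, with exponent $C'N/\lambda_i$ on the remainder, yields

$$E\big(e^{\lambda_i(\chi_i(\mathbf p_k)-\chi_i(\mathbf p_{k-1}))}\mid\mathcal F_{k-1}\big)\le\exp\Big(\frac{\lambda_i^2V_k(F^{(k)})}{2N}+\frac{CN}{n^3}+\frac Cn\Big). \tag{8}$$

Summed over $k$, the last two terms are $o(N/n)$.

Apply Lemma 2.3 to the indicators of the sets $\mathcal C_j$ and $\mathcal C_j\cup\mathcal C_{j'}$. By polarization, its conclusion extends to the functions $F^{(k)}$, whose coefficients are bounded. Moreover $p_{k-1}((F^{(k)}_k)^2)\le1/4$, by Jensen's inequality and (7). So, outside an event of probability $Cne^{-N/C}$,

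$$\sum_{k_{i-1}<k\le k_i}V_k(F^{(k)})\le n\big(\kappa(t_i-t_{i-1})/4+\delta\big)\qquad\text{for all }i .$$

The exceptional event is negligible at speed $N/n$. Now apply Markov's inequality to the supermartingale defined by (8). Shrink the neighborhood of $z$, then let $\delta\to0$, and finally $\epsilon\to0$. The exponent obtained is

$$\sum_i\Big(\theta_i\alpha_i-\frac{\theta_i^2\,\kappa(t_i-t_{i-1})}8\Big)=\frac2\kappa\sum_i\frac{\alpha_i^2}{t_i-t_{i-1}} .\qquad∎$$

We turn to the matching lower bound, in which each family starts from one particle. Fix $s_1,\dots,s_r\in[0,1)$ and put $s_0=0$. Call a curve $u$ on the sphere *regular* if it is Lipschitz and piecewise $C^1$, if $u_0\ge1/C$, and if $u_j(t)\asymp(t-s_j)_+$ for $j\ge1$.

Any curve of finite energy in the definition of $e(w,s)$ is a limit in $H^1$ of regular ones. Indeed, interpolate it linearly on a fine grid containing the $s_j$, add a small multiple of $(1,(t-s_1)_+,\dots,(t-s_r)_+)$, and normalize.

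We work in the time window $n-\ell<k\le n$, where

$$\ell\le n,\qquad \ell/\log N\to\infty,\qquad\ell=O(\sqrt N).$$

Let $\tau$ be the sum of the $\kappa_k$ over the window, and define the clock $t(k)=\tau^{-1}\sum_{n-\ell<l\le k}\kappa_l$. Put $\omega=(\ell/\log N)^{1/4}$, which tends to infinity. For $j\ge1$, let $k_j$ be the first $k$ with $t(k)\ge s_j+\omega/\ell$.

Given $\delta>0$, call a line with label $j\ge0$ *stray* if its path oscillates by more than $\delta$ on $[s_j+\delta,1]$.

**Proposition 2.5** *Let $u$ be regular. Consider a perturbed system in which, for each $j\ge1$, exactly one overwritten particle has label $j$, at time $k_j$. Suppose that all other overwritten particles have label $0$. Let $\mathcal S$ be the event that*

- *the final frequency of each label $j$ is within $\delta$ of $u_j(1)^2$, and*
- *if $\ell=n$, the final frequency of stray lines is at most $\delta$.*

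*Then*

$$P(\mathcal S)\ge\exp\Big(-\frac{2N}\tau\Big(\int_0^1|\dot u|^2dt+o(1)\Big)\Big).$$

**Proof:** We construct a law $\widetilde P$ under which $\mathcal S$ is typical. We will use twice the entropy inequality

$$\widetilde P(A)\,\log\frac1{P(A)}\le\operatorname{Ent}(\widetilde P\,|\,P)+\log2 . \tag{9}$$

*Step 1: the change of measure.* Let $1_j$ be the indicator of the label $j$ and $\mathbf p_k(j)=p_k(1_j)$. For $j\ge1$, set $z_k(j)=u_j(t(k))^2$ if $k>k_j$ and $z_k(j)=0$ otherwise. Set $z_k(0)=1-\sum_{j\ge1}z_k(j)$ and $\Delta_k=z_k-z_{k-1}$.

For $j\ge1$ and $k>k_j$, write $i=\ell\,(t(k)-s_j)$. Then $i\ge\omega$, and $i$ increases at each step by an amount in $[1/B,B]$. We have

$$z_k(j)\asymp\frac{i^2}{\ell^2},\qquad \Delta_{k_j+1}(j)\asymp\frac{\omega^2}{\ell^2},\qquad|\Delta_k(j)|\le\frac{Ci}{\ell^2}\ \ (k>k_j+1),\qquad|\Delta_k(0)|\le\frac C\ell .$$

Let $T$ be the first $k$ such that $|\mathbf p_k(j)/z_k(j)-1|>1/2$, for $j=0$ or for some $j$ with $k>k_j$. At each time $k\le T$ in the window, draw the $N$ broods independently from a tilted law. On broods with label $j$, its density is proportional to

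$$1+\theta_j\,\zeta(\bar h_k),\qquad\theta_j=\Delta_k(j)/V_k(1_j).$$

We take $\theta_j=0$ if $\Delta_k(j)=0$. The quantity $V_k$ is always computed with the untilted law. Nothing else is changed, and this defines $\widetilde P$.

All members of a freshly drawn brood have the same label, so $V_k(1_j)\asymp\mathbf p_{k-1}(j)$. At the *founding step* $k=k_j+1$ we have $\mathbf p_{k-1}(j)\asymp1/N$, and hence $0\le\theta_j\le CN$. At later steps $|\theta_j|\le C/i$, and always $|\theta_0|\le C/\ell$. The density is therefore positive. Its normalizing constant is

$$c_k=1+\sum_j\theta_j\,\mathbf p_{k-1}(j)=1+O(1/\ell).$$

Under the tilted law, $\zeta(\bar h_k1_j)$ has mean $(\mathbf p_{k-1}(j)+\Delta_k(j))/c_k$ and $\zeta(\bar h_k)$ has mean $1/c_k$.

*Step 2: the frequencies follow $z$.* Let $j\ge1$ and $k_j<k\le T$. Note that $Nz_k(j)\ge\omega^2/C$. Expanding the ratio as in (5), we find that $\mathbf p_k(j)-\mathbf p_{k-1}(j)-\Delta_k(j)$ is the sum of a term $O(1/N)$ and of a martingale difference with conditional variance at most $Cz_k(j)/N$.

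The terms $O(1/N)$ and the initial value $\mathbf p_{k_j}(j)$ add up to at most $Ci/N\le Cz_k(j)/\omega$.

For the martingale part we use the Hájek–Rényi–Chow inequality [3]. If $M_k$ is a martingale started from $0$ and $x_k>0$ is non decreasing, it states that

$$P(\exists k:|M_k|\ge x_k)\le\sum_kE(M_k-M_{k-1})^2/x_k^2 .$$

We apply it to the martingale stopped at $T$, with $x_k=\epsilon i^2/\ell^2$. The bound is

$$\frac{C\ell^2}{\epsilon^2N}\sum_k\frac1{i^2}\le\frac C{\epsilon^2\omega}\longrightarrow0 .$$

The label $0$ is handled by subtraction, as $z_k(0)\ge1/C$. So $\mathbf p_k(j)/z_k(j)\to1$ in $\widetilde P$-probability, uniformly over the indices concerned, up to and including time $T$. Hence $\widetilde P(T\le n)\to0$, and the first condition in $\mathcal S$ holds with $\widetilde P$-probability tending to one.

*Step 3: stray lines.* Suppose that $\ell=n$. Then $t(k)-k/n\to0$ uniformly, by Lemma 2.1. Let $F$ be the indicator of the stray lines with label $j$. We may assume $s_j+\delta<1$. At time $\lfloor(s_j+\delta)n\rfloor$ we have $p_k(F)=o(1)$ for any population, by part 2 of Lemma 2.1. After that time $|\theta_j|\le C/n$, and the same expansion gives

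$$\widetilde E\,p_k(F)\le(1+C/n)\,\widetilde E\,p_{k-1}(F)+C/N .$$

As $n/N\to0$, we get $\widetilde E\,p_n(F)\to0$. Thus $\widetilde P(\mathcal S)\to1$ in all cases.

*Step 4: the entropy.* Let $\varphi(x)=(1+x)\log(1+x)-x$. Since $1-1/c_k-\log c_k\le0$, the relative entropy of one tilted brood is at most

$$c_k^{-1}\sum_jE\big(\varphi(\theta_j\zeta(\bar h_k))\,;\ \text{label }j\mid\mathcal F_{k-1}\big).$$

At a founding step we use $\varphi(x)\le x\log(1+x)$. The corresponding term is at most $C\omega^2\ell^{-2}\log N=o(1/\ell)$. Every other non zero term is

$$(1+o(1))\,\frac{\Delta_k(j)^2}{2V_k(1_j)}\le\frac C{\ell^2}. \tag{10}$$

So $\operatorname{Ent}(\widetilde P|P)=O(N/\ell)=o(N)$. By (9), the exceptional event of Lemma 2.3 for $F=1_j$ has vanishing $\widetilde P$-probability. Together with Step 2 this gives

$$\frac1\ell\sum_k\big|V_k(1_j)-\kappa_kz_k(j)\big|\longrightarrow0\qquad\text{in $\widetilde P$-probability.}$$

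The steps with $t(k)\le s_j+\epsilon$ contribute at most $C\epsilon/\ell$ to the sum of (10). On the other steps $V_k(1_j)$ and $z_k(j)$ are bounded below, so we may replace $V_k(1_j)$ by $\kappa_kz_k(j)$. Since $t(k)-t(k-1)=\kappa_k/\tau$, we obtain a Riemann sum:

$$\sum_{k:\,t(k)>s_j+\epsilon}\frac{\Delta_k(j)^2}{2\kappa_kz_k(j)}\le\frac2\tau\Big(\int_0^1\dot u_j^2\,dt+o(1)\Big).$$

For $j=0$ we have used that $z_k(0)=u_0(t(k))^2$ except at $O(\omega)$ steps. By bounded convergence, and then letting $\epsilon\to0$,

$$\operatorname{Ent}(\widetilde P|P)\le\frac{2N}\tau\Big(\int_0^1|\dot u|^2dt+o(1)\Big).$$

Apply (9) with $A=\mathcal S$. ∎

### 2.3 LDP for the Empirical Measure of the Paths

We now return to the unperturbed system. Let $\mathcal T$ be a finite forest with roots in generation $0$, height at most $n$ and at most $r$ leaves. Let $\mathbb Q_{\mathcal T}$ be the law of the conditional chain indexed by $\mathcal T$. Under it the roots are independent with law $h_0\eta_0$, and the children of a vertex move independently from its state.

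An *indexing* $\iota$ assigns distinct particle indices to the vertices of each generation, in such a way that non root vertices placed in the same brood have the same parent. It is a *copy* of $\mathcal T$ if the parent relation of $\mathcal T$ is realized in the particle system.

Let $P^\iota$ be the law of the system in which these parents are imposed on the broods concerned, instead of being selected. Under $P^\iota$, the states $x=(x_v)$ of the vertices form a chain indexed by $\mathcal T$ with transitions $K$. Given $x$, the system is $r$-perturbed, because each generation has at most $r$ vertices. We write $P^{\iota,x}$ for its conditional law.

**Lemma 2.6** *For every event $A$, every measurable set $\Theta$ of states, every $\delta>0$ and every $N\ge 2r$,*

$$P\big(A\cap\Omega_\delta\cap\{\text{some copy has its states in }\Theta\}\big)\le N^Ce^{2r\delta n}\ \mathbb Q_{\mathcal T}(\Theta)\ \sup_{\iota,\,x\in\Theta}P^{\iota,x}(A), \tag{11}$$

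$$P(A)\ge N^{-C}e^{-2r\delta n-Cn/N}\ \mathbb Q_{\mathcal T}(\Theta)\ \inf_{\iota,\,x\in\Theta}P^{\iota,x}(A\cap\Omega_\delta). \tag{12}$$

**Proof:** On the event that $\iota$ is a copy, the density of $P$ with respect to $P^\iota$ is the product, over the imposed broods, of the selection probabilities

$$\frac{\bar g_k(x_v)}{Nb\ \eta^N_k(\bar g_k)} .$$

Here $v$ is the imposed parent and $k$ is its generation. Each factor is of order $1/N$. The number of imposed broods and the number of edges both differ from the number $|\mathcal T|$ of vertices by at most $2r$. So, up to a factor $N^{\pm C}$, we may take the product over the edges.

By (3), the density of $\mathbb Q_{\mathcal T}$ with respect to the law of $x$ under $P^\iota$ is

$$\prod_{\text{edges}}\bar g_k(x_v)\ \prod_v h(x_v)^{\,1-\#\{\text{children of }v\}},$$

where $h$ is taken at the generation of $v$. The second product lies between $B^{-2r}$ and $B^{2r}$.

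The edges split into at most $r$ chains, and along each chain the product of the $\eta_k^N(\bar g_k)$ has the form $Z_l/Z_k$. It follows that, on $\Omega_\delta$, the density of $P(\,\cdot\,\cap\{\iota\text{ is a copy}\})$ with respect to $\int\mathbb Q_{\mathcal T}(dx)P^{\iota,x}$ lies within a factor $N^Ce^{2r\delta n}$ of $(Nb)^{-|\mathcal T|}$.

There are at most $(Nb)^{|\mathcal T|}$ indexings, and a union bound gives (11). There are at least $((N-r)b)^{|\mathcal T|}$ of them, and $|\mathcal T|\le r(n+1)$. A copy is determined by its leaves, so at most $(Nb)^r$ copies occur together. Summing over $\iota$ gives (12). ∎

**Proof of Theorem 1.1:** The space $\mathbf M_1(\mathcal A)$ is compact. By [10, Theorem 4.1.11], it suffices to prove matching upper and lower bounds on small neighborhoods of each $\nu$. Lower semicontinuity of the rate function then follows. Factors polynomial in $N$ and $n$ are $e^{o(n)}$, and are negligible in all three cases.

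*Upper bound.* Fix distinct paths $a_1,\dots,a_r$ in the support of $\nu$ and an admissible pair $(w,s)$. (If there is none, omit what concerns $(w,s)$.) By inner regularity, the sets $A_j$ may be taken compact. They then have disjoint open neighborhoods $O_j$ such that, for some $\delta_0>0$, every path in $O_j$ oscillates by more than $\delta_0$ on $[s_j,1]$.

Let $\mathcal U$ be the set of measures which give mass more than $w_j$ to each $O_j$, and which charge the open ball of radius $\delta$ around each $a_i$. It is a neighborhood of $\nu$. Let $A$ be the event that $\nu^N_n(O_j)>w_j$ for all $j$.

We first show that, if $c<\infty$, then uniformly over $r$-perturbed systems

$$\limsup\frac nN\log P(A)\le-\frac2\kappa\,e(w,s). \tag{13}$$

Apply Proposition 2.4 to the sets $\mathcal C_j=\{a^n\in O_j\}$ and the complement $\mathcal C_0$ of their union, with a grid containing all the $s_j$. By Lemma 2.1, $p_k(\mathcal C_j)=o(1)$ for $k\le s_jn$, whatever the population. So we may take for $\mathcal Z$ arbitrarily small closed neighborhoods of

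$$\{z:\ z_i(j)=0\text{ when }t_i\le s_j,\ \text{ and }z_q(j)\ge w_j,\ \text{ for all }j\ge1\}.$$

For $z$ in this set, join the points $\sqrt{z_i}$ by geodesics. The resulting curve $u$ has energy $\sum_i\angle(z_{i-1},z_i)^2/(t_i-t_{i-1})$. It satisfies $u_j=0$ on $[0,s_j]$ and $u_j(1)^2\ge w_j$. Put $\gamma_j=\sqrt{w_j}/u_j(1)\le1$. Replace $u_j$ by $\gamma_ju_j$, and $u_0$ by $(u_0^2+\sum_j(1-\gamma_j^2)u_j^2)^{1/2}$. This map is $1$-Lipschitz, so it does not increase the energy. The energy is therefore at least $e(w,s)$, which proves (13).

Now let $c>0$ and $\nu_n^N\in\mathcal U$. Some $r$ final particles have paths within $\delta$ of $a_1,\dots,a_r$, and they are distinct if $\delta$ is small. Their ancestors form a copy of one of at most $(n+2)^{r^2}$ forests with numbered leaves. The states of this copy lie in the set $\Theta$ on which the path of the $j$-th line is within $\delta$ of $a_j$ for all $j$.

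Fix a small $\epsilon>0$. The path $a_j$ differs from each earlier one somewhere in $[0,\beta_j+\epsilon/2]$. So, for small $\delta$, the set $\Theta$ is empty unless the $j$-th line has left the earlier ones by generation $(\beta_j+\epsilon)n$. Integrate out the lines in the order $r,\dots,1$, using part 2 of Lemma 2.1 for the increments after $\beta_j+\epsilon$. Letting $\delta\to0$ and then $\epsilon\to0$, we get

$$\lim_{\delta\to0}\ \limsup\frac1n\log\max_{\mathcal T}\mathbb Q_{\mathcal T}(\Theta)\le-L(a_1,\dots,a_r). \tag{14}$$

We conclude in each case as follows, taking at the end the supremum over $(a_j)$ and $(w,s)$.

- If $0<c<\infty$, insert (13) and (14) in (11), and discard $\Omega_\delta^c$ by Lemma 2.2.
- If $c=\infty$, do the same with the bound $P^{\iota,x}(A)\le1$ in place of (13).
- If $c=0$, use (13) for the unperturbed system. If moreover $\nu(\mathcal A_D)<1$, part 3 of Lemma 2.1 shows that some neighborhood of $\nu$ has probability zero for large $n$.

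*Lower bound for $0<c<\infty$.* Let $\nu$ have finite rate, let $\mathcal U$ be a neighborhood of $\nu$, and let $\epsilon>0$. Split the part of the support where $\sigma>0$ into finitely many Borel cells of diameter at most $\epsilon$, each contained in a set $\{s_j<\sigma\le s_j+\epsilon\}$ with $s_j\in[0,1)$. Let $A_1,\dots,A_r$ be the cells of positive mass. If there are none, then $\nu$ is the Dirac mass at the zero path, and Proposition 2.5 with $u\equiv1$ gives the bound.

Otherwise choose $a_j\in A_j$ and put $w_j=(1-\epsilon)\nu(A_j)$. The pair $(w,s)$ is admissible. Take a regular curve $u$ with

$$\int_0^1|\dot u|^2dt\le\mathcal E(\nu)+\epsilon,\qquad|u_j(1)^2-w_j|\le\epsilon/r ,$$

and define the times $k_j$ as in Proposition 2.5, with $\ell=n$.

Build $\mathcal T$ from $r$ lines which reach generation $n$. For $j\ge2$, the $j$-th line shares its vertices up to generation $\lfloor\beta_jn\rfloor$ with an earlier line whose path agrees with $a_j$ on $[0,\beta_j]$. Attach to the $j$-th line one more leaf, in generation $k_j$, and call it the $j$-th *founder*. Let $\Theta$ be the set on which the path of the $j$-th line is within $\epsilon$ of $a_j$ for all $j$. Applying Lemma 2.1 to each branch in turn,

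$$\mathbb Q_{\mathcal T}(\Theta)\ge\exp\big(-n(L(\nu)+o(1))\big).$$

Under $P^{\iota,x}$ give the $j$-th founder the label $j$. This does not affect the dynamics, and Proposition 2.5 applies, with tolerance $\epsilon/r$.

Suppose that $x\in\Theta$ and that $\mathcal S$ occurs. A line with label $j\ge1$ follows the $j$-th line of $\mathcal T$ up to time $(s_j+o(1))n$. If it is not stray, its path is within $C\epsilon$ of $a_j$, because $a_j$ is constant after $s_j+\epsilon$. A line with label $0$ which is not stray has its path within $C\epsilon$ of $0$. So $\nu_n^N$ is within $C\epsilon$ of $\nu$ in the bounded Lipschitz distance, where $C$ depends only on $\|f\|_\infty$. For small $\epsilon$ we get $\nu^N_n\in\mathcal U$.

Since $\tau\sim\kappa n$, inequality (12) and Lemma 2.2 give, after letting $\delta\to0$,

$$\liminf\frac1{\sqrt N}\log P(\nu^N_n\in\mathcal U)\ge-cL(\nu)-\frac2{\kappa c}\big(\mathcal E(\nu)+\epsilon\big).$$

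*Lower bound for $c=0$.* Use the same construction with $r$ disjoint lines. Each $a_j$ belongs to $\mathcal A_D$, so it is a uniform limit of polygonal paths with slopes in $\{I<\infty\}$. Hence $\mathbb Q_{\mathcal T}(\Theta)\ge e^{-Cn}$. In (12) take $\delta>\log M$, so that $\Omega_\delta$ is certain. All factors $e^{-Cn}$ are negligible, since $n=o(N/n)$.

*Lower bound for $c=\infty$.* Split the whole support into cells of diameter at most $\epsilon$, and choose $a_j$ and $w_j$ as before. Take $s_j=0$, the window $\ell=\lfloor\sqrt N\rfloor$, and any regular curve with $|u_j(1)^2-w_j|\le\epsilon/r$. Build $\mathcal T$ and $\Theta$ as in the first case.

A line with label $j\ge1$ now follows the $j$-th line of $\mathcal T$ up to time $n-o(n)$. On $\mathcal S$, the label $0$ has frequency at most $C\epsilon$. So again $\nu_n^N\in\mathcal U$. The cost of $\mathcal S$ is $O(\sqrt N)=o(n)$, and (12) with Lemma 2.2 gives the lower bound $-L(\nu)$. ∎

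## 3 Applications to Non Linear Filtering

### 3.1 Large Deviations for Time Averages

An error on a time average could be produced by many families, founded at different times. The next lemma shows that one family, founded at their mean time, is at least as cheap.

**Lemma 3.1** *Let $\bar w=\sum_jw_j$ and $\bar s=\sum_jw_js_j/\bar w$. Then*

$$e(w,s)\ge\frac{\arcsin^2\sqrt{\bar w}}{1-\bar s},$$

*with equality when $r=1$.*

**Proof:** Put $\alpha=\arcsin\sqrt{\bar w}<\pi/2$ and $\gamma=\alpha/(1-\bar s)$. For $r=1$, the bound is attained by the curve which waits until $\bar s$ and then follows a great circle at speed $\gamma$.

For the inequality, let $\lambda(t)=\gamma^21_{\{t>\bar s\}}$. Wherever a solution $\psi$ of $\ddot\psi=-\lambda\psi$ is positive,

$$\dot u_j^2-\lambda u_j^2=\Big(\dot u_j-u_j\frac{\dot\psi}\psi\Big)^2+\frac d{dt}\Big(u_j^2\,\frac{\dot\psi}\psi\Big). \tag{15}$$

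For $j=0$ take $\psi(t)=\cos(\gamma(t-\bar s)_+)$. Integrating (15) gives

$$\int_0^1(\dot u_0^2-\lambda u_0^2)\,dt\ge-\gamma\tan\alpha\,\cos^2\alpha .$$

For $j\ge1$ take the solution with $\psi(s_j)=0$ and $\dot\psi(s_j)=\gamma$. It is positive on $(s_j,1]$. The boundary term at $s_j$ vanishes, because finite energy implies $u_j(t)^2=o(t-s_j)$. So the integral is at least $w_jR(s_j)$, where $R=\dot\psi(1)/\psi(1)$ is given by

$$R(s)=\gamma\cot(\gamma(1-s))\quad(s\ge\bar s),\qquad R(s)=\gamma\,\frac{\cos\alpha-\gamma(\bar s-s)\sin\alpha}{\sin\alpha+\gamma(\bar s-s)\cos\alpha}\quad(s\le\bar s).$$

In both cases $R'(s)=\gamma^2/\psi(1)^2$. This is at least $\gamma^2/\sin^2\alpha$ for $s\ge\bar s$, and at most $\gamma^2/\sin^2\alpha$ for $s\le\bar s$. Hence $R$ lies above its tangent at $\bar s$, and

$$\sum_jw_jR(s_j)\ge\bar w\,R(\bar s)=\gamma\cot\alpha\,\sin^2\alpha .$$

The two lower bounds add up to zero. Since $|u|=1$, we obtain $\int|\dot u|^2\ge\int\lambda=\alpha^2/(1-\bar s)$. ∎

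**Proof of Theorem 1.2:** By Lemma 2.1, $\mathbb Q_n(S_n/n)\to0$. By the contraction principle, it remains to minimize the rate function of Theorem 1.1 under the constraint $\int a(1)\,d\nu=x$. For $x=0$ all the infima vanish, so let $x\neq0$.

If $c=\infty$, Jensen's inequality gives $L(\nu)\ge\int I(a(1))\,d\nu\ge I(x)$. Equality holds for the Dirac mass at the path $t\mapsto tx$.

Let $c<\infty$. Given $(w,s)$ with $x/(ws)\in D$, put mass $w$ on the path $t\mapsto(t\wedge s)x/(ws)$ and mass $1-w$ on the zero path. This measure has length $sI(x/(ws))$. By the case $r=1$ of Lemma 3.1, its energy is $\arcsin^2\sqrt w/(1-s)$. So the minimum is at most $J_c(x)$.

Conversely, let $\nu$ satisfy the constraint and have finite rate. Put $w=\nu(\sigma>0)$ and $s=w^{-1}\int\sigma\,d\nu$. The cells $\{i/q<\sigma\le(i+1)/q\}$ provide admissible pairs whose total mass tends to $w$ and whose mean time tends to $s$ as $q\to\infty$. Lemma 3.1 gives

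$$\mathcal E(\nu)\ge\frac{\arcsin^2\sqrt w}{1-s},$$

and in particular $s<1$. The point $x/(ws)$ is the mean of $a(1)/\sigma(a)$ under the probability measure $\sigma\,d\nu/(ws)$. If $c=0$, it therefore belongs to the convex set $D$. If $c>0$, two uses of Jensen's inequality give

$$s\,I\Big(\frac x{ws}\Big)\le\frac1w\int_{\{\sigma>0\}}\sigma(a)\,I\Big(\frac{a(1)}{\sigma(a)}\Big)d\nu\le L(\nu).$$

In both cases the rate of $\nu$ is at least $J_c(x)$. ∎

### 3.2 Large Deviations Uniformly in the Horizon

**Proof of Theorem 1.3:** For the lower bound, take $n=\lfloor c\sqrt N\rfloor$ in Theorem 1.2 and optimize over $c$.

For the upper bound we may assume $0\notin F$, since $\Gamma(0)=0$. Choose $n(N)$ which attains at least half of the supremum. Pass to a subsequence along which the upper limit is attained, $n/\sqrt N\to c\in[0,\infty]$, and $n$ is either constant or tends to infinity.

- If $0<c<\infty$, apply Theorem 1.2 and the inequality $J_c\ge\Gamma$.
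- If $c=\infty$, the probability is at most $e^{-n/C}$, because $\inf_FI>0$.
- If $c=0$ and $n\to\infty$, partition the lines according to the value of $S_n/n$, using a fixed number of cells of small diameter. The event $\mathcal R^N_n\in F$ forces $|\mathbf p_n-\mathbf p_{-1}|\ge1/C$. By Proposition 2.4 its probability is at most $e^{-N/(Cn)}$.
- If $n$ is constant, (6) gives the bound $Ce^{-N/C}$.

In the last three cases the exponent is much larger than $\sqrt N$. This proves the upper bound.

For the last assertion, convexity gives $sI(x/(ws))\ge I(x)$. Also, $I(x/(ws))<\infty$ forces $w\ge|x|/\|f\|_\infty$. So $\inf_{|x|\ge\epsilon}\Gamma(x)>0$. On the other hand, if $I(x)<\infty$ then $\Gamma(sx)<\infty$ for every $s\in(0,1)$, as one sees by taking $w=1$. ∎

### 3.3 Comparison of Interacting and Branching Particle Systems

At a fixed horizon, [6, Theorem 3.7] places the rate function of the branching system between that of the basic system and $b$ times it. For the ancestral lines at long horizons the comparison becomes an identity. Write $\kappa(b)$ for the constant $\kappa$ of the system with broods of size $b$. By (1),

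$$\kappa(b)=\kappa(\infty)+\frac{\kappa(1)-\kappa(\infty)}b,\qquad \kappa(\infty)=\lim_n\frac1n\sum_{k=1}^n\pi_{k-1}\big((Kh_k)^2\big).$$

The limit exists by the proof of Lemma 2.1, and $1\le\kappa(\infty)\le\kappa(1)$ by Jensen's inequality.

These constants have a simple meaning. The number $\kappa(1)-1$ is the average $\chi^2$-divergence of the smoothed law of $X_k$ from the predictor. It also governs the fluctuations of the likelihood estimate [2]. The number $\kappa(\infty)-1$ is the average $\chi^2$-divergence of the same law from the filter.

**Corollary 3.2** *Under the assumptions of Theorems 1.1–1.3, the system with $N$ broods of size $b$ has the same logarithmic asymptotics as the basic system with $N'$ particles, where*

$$\frac{N'}N\longrightarrow\frac{\kappa(1)}{\kappa(b)}=\frac{b\,\kappa(1)}{\kappa(1)+(b-1)\kappa(\infty)} .$$

*This ratio is non decreasing in $b$, bounded by $\kappa(1)/\kappa(\infty)$, and strictly less than $b$ when $b\ge2$. When $n\gg\sqrt N$, branchings do not change the rate function.*

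**Proof:** The objects $I$, $D$, $L$ and $\mathcal E$ do not depend on $b$. In each statement, the product of the speed and the rate function depends on $(N,b)$ only through $N/\kappa(b)$. ∎

We finish with some examples.

**Example 1** *Let $X_{k+1}=\phi(X_k)+W_{k+1}$ and $Y_k=\phi'(X_k)+V_k$ on the real line, where $\phi$ and $\phi'$ are two bounded measurable functions. Let the two noises be independent i.i.d. sequences, each with a bilateral exponential or a Cauchy density. Bounded translations change these densities by bounded factors, so (H1) and (H2) hold with $m=1$. If the signal is stationary, (H3) holds. For any other initial law, the law of $Y$ is equivalent to the stationary one, so our almost sure statements remain valid.*

*Condition (H1) also holds for every irreducible aperiodic chain on a finite set. Gaussian noises on the line do not in general satisfy (H1) and (H2), and our theorems do not cover them.*

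**Example 2** *The chain $(X_{k-1},X_k)$ satisfies (H1) with $m+1$ in place of $m$. So $f$ may depend on two consecutive states. This includes the sums used in the EM algorithm and in the score, when their terms are bounded.*

**Example 3** *Suppose that $d=1$ and $I(x)\sim x^2/(2v)$ as $x\to0$, for some $v>0$. In the definition of $\Gamma(x)$, pairs $(w,s)$ for which $x/(ws)$ stays away from $0$ cost at least a multiple of $\sqrt{|x|}$. For the other pairs we may use the quadratic approximation. The best choice is then $s=1/2$, and with $w=\sin^2\alpha$ we find*

$$\Gamma(x)\sim\frac{4|x|}{\sqrt{\kappa v}}\ \min_{0<\alpha\le\pi/2}\frac{\alpha}{\sin^2\alpha}\approx\frac{5.52\,|x|}{\sqrt{\kappa v}}\qquad(x\to0).$$

*The exponent at the worst horizon is thus linear in the error. It is attained when one line drifts during the first half of the run and its descendants end with about 84% of the population.*
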